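# Limits of Re-weighting and Large Margin in Label Distribution Learning: Spurious Minima of the Softmax Model on Noise-Free Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Label Distribution Learning (LDL) is often trained on whole label distributions and tested on the top labels. The RWLM-LDL method of Wang, Geng and Xue narrows this gap by adding weights and a probability margin to the $L_1$-norm loss of a softmax model. We ask how far such additions can go before they create spurious minima on data generated by the model itself. First, for bounded continuous losses with a mild boundary condition, we prove that traps (basins around non-global minima) never occur exactly when the loss is nondecreasing along every ray from the true logits. Second, with $m\ge3$ labels, a weighted $L_1$-norm loss is trap-free exactly when its weights do not depend on the label. With the margin term, no positive weights avoid traps if there are between $2$ and $m-2$ positive labels, or if there is one positive label, the margin is below $1/2$, and $m$ is large enough. Third, for $m\ge4$, we construct noise-free data on which small-step subgradient descent on the RWLM-LDL objective, started at zero, eventually misclassifies an arbitrarily large fraction of the examples forever. Finally, without weight decay, weighting only the under-predictions and clipping the margin loss removes all traps.

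**Index Terms**—Label Distribution Learning (LDL), Classification, Re-weighting, Large Margin, Spurious Local Minima

## 1 Introduction

An instance often belongs to several labels to different degrees. A face, for example, may be rated as angry, disgusted and sad in the proportions $d=[0.6,0.3,0.1]^\top$. Label Distribution Learning (LDL) [2] fits a model to such vectors, and a classifier is obtained by reading off the largest predicted degrees.

A good overall fit can still misplace the top label. Wang, Geng and Xue [1] address this with *RWLM-LDL*, which trains a softmax model with the $L_1$-norm loss and three additions. Instances are weighted by entropy, labels are weighted by their degrees, and a hinge loss separates the top predicted degrees from the rest. Their bounds [1, Theorems 3–5] show that a model with a small empirical loss classifies well. The objective is not convex, so a natural strengthening would be a guarantee for the models that local search finds, at least when the model fits the data perfectly.

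The example above suggests an obstacle. Consider the predictions proportional to $[0.6,\ 0.3\cdot10^{-t},\ 0.1\cdot2^{t}]^\top$, whose logits move away from the truth along a straight line. From $t=1$ to $t=2$, the $L_1$-norm loss rises from $0.53$ to $0.60$. The label-weighted loss $\sum_jd_j|g_j-d_j|$ *falls* from $0.167$ to $0.120$. That is, it rewards doubling the parameter error.

This paper shows that a single ray of this kind is enough to create a spurious minimum, and determines which losses have one. The contributions are as follows.

1) For regular losses (Section 3.1), monotonicity along rays is necessary and sufficient for the absence of traps on noise-free data. When it fails, a trap can have 0/1 loss arbitrarily close to one (Theorem 1).
2) We apply this criterion to separable losses, to arbitrary positive weights, and to the probability margin (Theorems 2–4). Table 1 summarizes the last two cases.
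3) For the objective of *RWLM-LDL* with $m\ge4$, small-step subgradient descent can be drawn to a bad solution from zero, and from every point of a prescribed ball (Theorem 5).
4) A one-sided, clipped version of the objective allows arbitrary positive weights and, without weight decay, has neither defect (Theorem 6).

**TABLE 1.** When is a loss trap-free on noise-free data? Here $m\ge3$, the weights are positive, $k$ is the number of positive labels, and $\rho<1/k$ is the margin.

| Loss | Trap-free |
|---|---|
| Weighted $L_1$ | iff the weights are label-independent |
| Weighted $L_1$ + hinge, $k=1$, $\rho\ge1/2$ | iff the weights are label-independent |
| Weighted $L_1$ + hinge, $k=1$, $(m-2)(1-2\rho)>1$ | for no weights |
| Weighted $L_1$ + hinge, $2\le k\le m-2$ | for no weights |
| One-sided weighted $L_1$ + clipped hinge | for all weights |

Section 2 discusses earlier work. Section 3 introduces the criterion, and Section 4 derives its consequences. Section 5 discusses the mechanism and the scope, and Section 6 concludes. All proofs are in the Supplementary Material, which follows the references.

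## 2 Related Work

Three lines of research bear on this paper: LDL for classification, local minima of single neurons, and characterizations of divergences.

Geng [2] formalized LDL and proposed six evaluation measures. Wang and Geng [3] combined the $L_1$-norm loss, entropy weights and a margin, and later developed a label distribution margin [4]. *RWLM-LDL* [1] adds label weights and covers multi-label learning (MLL) as well as single-label learning (SLL). The theory in these works concerns generalization rather than local minima.

Sontag and Sussmann [5] and Brady *et al.* [6] gave spurious minima for a single sigmoid neuron. Sontag and Sussmann [7] showed that a thresholded loss removes them on separable data. Auer *et al.* [8] constructed exponentially many local minima, and observed that a monotone neuron with a monotone loss has no spurious minimum on realizable data. This is the closest result to ours. It covers two labels, and our sufficiency argument follows its idea. Yehudai and Shamir [9] proved convergence of gradient descent for strictly monotone neurons and failure for the ReLU. For several outputs, Kivinen and Warmuth [10] studied matching losses, which are convex in the parameters. To our knowledge, no necessary and sufficient condition was known for the softmax model.

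With at least three symbols, $f$-divergences are the only separable divergences that satisfy data processing (see Jiao *et al.* [11], who credit Pardo and Vajda). Two classical properties of $f$-divergences appear in our proofs. They grow along one-parameter exponential families, and they are minimized on a face of the simplex by conditioning (see Diaconis and Zabell [12]). Our contribution is the converse direction: a regular loss that lacks either property has traps.

## 3 The Ray Criterion

### 3.1 Preliminaries

Let $m\ge3$ be the number of labels, $\Delta$ the probability simplex, and $\Delta^\circ$ its set of positive vectors. Let $H=\{z\in\mathbb R^m:\sum_jz_j=0\}$, and let $\mathrm{SF}$ be the softmax function. For $d\in\Delta^\circ$, let $z(d)\in H$ satisfy $\mathrm{SF}(z(d))=d$. Write $[a]_+=\max(a,0)$.

The model predicts $g=\mathrm{SF}(Wx)$ for $x\in\mathbb R^q$. We take the columns of $W$ in $H$, since centering them preserves the predictions and does not increase the norm.

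Let $\mathcal D\subseteq\Delta^\circ$ be a set of admissible label distributions. A *loss* is a function $\ell:\mathcal D\times\Delta^\circ\to[0,\infty)$ that is continuous in $g$ and vanishes exactly at $g=d$. A training set $\{(x_i,d^i)\}_{i=1}^n$, with repetitions allowed, is *realizable* if $d^i=\mathrm{SF}(W^*x_i)\in\mathcal D$ for some $W^*$ and all $i$. The objective is

$$F_{\lambda_1}(W)=\sum_{i=1}^n\ell\big(d^i,\mathrm{SF}(Wx_i)\big)+\frac{\lambda_1}2\|W\|_{\mathrm F}^2 .$$

A *trap* of a function $F$ is a compact set $K$, with an interior point $W^\circ$, such that

$$F(W^\circ)<\min_{\partial K}F\qquad\text{and}\qquad\min_KF>\inf F .$$

A trap contains a non-global local minimum, and no continuous descent path from $W^\circ$ leaves it. We call a loss

- *trap-free* if $F_0$ has no trap for any realizable training set in any dimension;
- *ray-monotone* if $t\mapsto\ell(d,\mathrm{SF}(z(d)+tv))$ is nondecreasing on $[0,\infty)$ for all $d\in\mathcal D$ and $v\in H$;
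- *regular* if each $\ell(d,\cdot)$ extends continuously to $\Delta$, and for each label $l$ there is $d\in\mathcal D$ such that every minimizer of $\ell(d,\cdot)$ on the facet $\{g\in\Delta:g_l=0\}$ has its other coordinates positive.

For $1\le k<m$ and $0<\rho<1/k$, let $\mathcal D_{k,\rho}$ consist of the $d\in\Delta^\circ$ whose $k$th largest degree exceeds the next one by more than $\rho$. Let $Y(d)$ be the set of the top $k$ labels. An example is *misclassified* if the top $k$ predicted labels differ from $Y(d)$. Thus $k=1$ is SLL and $k\ge2$ is MLL. For positive weights $\omega_j(d)$ and $\lambda_2\ge0$, define

$$\ell(d,g)=\sum_{j=1}^m\omega_j(d)\,|g_j-d_j|+\lambda_2\sum_{j\in Y(d),\,l\notin Y(d)}\Big[1-\frac{g_j-g_l}\rho\Big]_+ .\tag{1}$$

*RWLM-LDL* uses $\omega_j(d)=d_jE(d)$, where $E$ is the entropy. Realizable data in $\mathcal D_{k,\rho}$ are the most favorable case for it, because $W^*$ makes both terms vanish.

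### 3.2 Relation between Rays and Traps

**Theorem 1** (Ray Criterion)**.** *Every ray-monotone loss is trap-free. Conversely, let $\ell$ be regular and not ray-monotone. Fix $d^c\in\mathcal D$, a label $j$, $\varepsilon>0$ and $\lambda_1\ge0$. Then there is a realizable training set, with $q=2m+2$ and at most $2m+6$ distinct examples, for which $F_{\lambda_1}$ has a trap $K$. On a fraction at least $1-\varepsilon$ of the examples, the label distribution is $d^c$ and every $W\in K$ ranks $j$ first.*

The theorem reduces a question about all datasets to a question about one example and one line. It assumes no smoothness, convexity, symmetry or separability. Choosing $j$ outside the top labels of $d^c$ makes the 0/1 loss at least $1-\varepsilon$ throughout the trap.

More data do not help. The inequalities that define a trap are strict. Hence, for i.i.d. samples from the constructed set, $K$ remains a trap with probability tending to one.

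## 4 Theoretical Results

### 4.1 Separable Losses

**Theorem 2** (Trap-Free Separable Losses)**.** *Let $m\ge4$, $\mathcal D=\Delta^\circ$ and $\ell(d,g)=\sum_j\phi(d_j,g_j)$. Suppose that each $\phi(a,\cdot)$ is continuous on $[0,1]$, zero at $a$, strictly decreasing on $[0,a]$, strictly increasing on $[a,1]$, and continuously differentiable on $(a,1)$. Then $\ell$ is trap-free if and only if there is a convex $f$ on $[1,\infty)$ such that*

$$\phi(a,b)=a\,f(b/a)\qquad\text{for all }b\ge a .$$

That is, under-predictions may be penalized in any monotone way, but over-predictions must be penalized as in an $f$-divergence.

**Corollary 1.** *Let $m\ge4$ and $\mathcal D=\Delta^\circ$.*

*(a) A loss as in Theorem 2 with $\phi(a,b)=\phi(b,a)$ is trap-free if and only if it is an $f$-divergence.*

*(b) Among the six measures of [2], with similarities subtracted from one, Kullback–Leibler, cosine and intersection are trap-free. Chebyshev, Clark and Canberra are not.*

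### 4.2 Limits of Re-weighting and Large Margin

**Theorem 3** (Limit of Re-weighting)**.** *Let $m\ge3$, $\lambda_2=0$ and $\mathcal D=\Delta^\circ$. The loss (1) is regular. It is trap-free if and only if $\omega_1(d)=\dots=\omega_m(d)$ for every $d$.*

The two weighting schemes of [1] therefore fall on opposite sides. Weighting instances is harmless. Any difference between two label weights, however small and even at a single $d$, creates traps.

**Theorem 4** (Limit of Large Margin)**.** *Let $\lambda_2>0$, $1\le k\le m-2$, $0<\rho<1/k$ and $\mathcal D=\mathcal D_{k,\rho}$. The loss (1) is regular, and the following hold.*

*(a) If $k\ge2$, it is not trap-free for any positive weights.*

*(b) If $k=1$ and $(m-2)(1-2\rho)>1$, it is not trap-free for any positive weights.*

*(c) If $k=1$ and $\rho\ge1/2$, it is trap-free if and only if $\omega_1(d)=\dots=\omega_m(d)$ on $\mathcal D$.*

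In SLL, $\rho=1/2$ is thus the exact threshold for a guarantee that covers all $m$. The value $\rho=0.1$ used in [1] falls under (b) for every $m\ge4$. In each negative case, Theorem 1 supplies a trap with 0/1 loss at least $1-\varepsilon$.

### 4.3 Lower Bound on the 0/1 Loss of Subgradient Descent

A trap might never be visited, so we next study the iterates. In *subgradient descent* with step $\alpha$, each epoch splits the training set into mini-batches in an arbitrary way. A step subtracts $\alpha$ times the sum of the batch's subgradients and its proportional share of $\lambda_1W$. Subgradients are computed by the chain rule, as in [1, Eqs. (8) and (9)]. At a kink, any slope between the two one-sided slopes may be used.

**Theorem 5** (Failure of Subgradient Descent)**.** *Use the loss (1) with $\omega_j(d)=d_jE(d)$. Fix $m\ge4$, $1\le k<m$, $0<\rho<1/k$, $\lambda_1,\lambda_2,r\ge0$ and $\varepsilon>0$. There are $\alpha_0>0$ and a realizable training set in $\mathbb R^m$, with label distributions in $\mathcal D_{k,\rho}$, such that:*

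*(a) every global minimizer of $F_{\lambda_1}$ classifies all examples correctly;*

*(b) for every $W_0$ with $\|W_0\|_{\mathrm F}\le r$ and every $\alpha\in(0,\alpha_0]$, all but finitely many iterates of subgradient descent misclassify a fraction at least $1-\varepsilon$ of the examples.*

The proof also shows that every stationary point of norm at most $r$ misclassifies these examples.

### 4.4 A Trap-Free Objective

Theorem 2 suggests weighting only the under-predictions. We also replace the hinge by the standard ramp loss:

$$\ell(d,g)=\sum_{j=1}^m\omega_j(d)\,[d_j-g_j]_++\lambda_2\sum_{j\in Y(d),\,l\notin Y(d)}\min\Big\{1,\Big[1-\frac{g_j-g_l}\rho\Big]_+\Big\}.\tag{2}$$

**Theorem 6** (Repair)**.** *Use the loss (2) with any positive weights and any $\lambda_2\ge0$. For every realizable training set with label distributions in $\mathcal D_{k,\rho}$:*

*(a) $F_0$ has no trap, and every local minimum of $F_0$ over a convex set containing $W^*$ is global;*

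*(b) for every $W_0$ and every sufficiently small constant step, all but finitely many iterates of full-batch subgradient descent on $F_0$ classify all examples correctly.*

With unit weights, the first term of (2) is half the $L_1$-norm loss, so (2) is another way to re-weight the same loss. Part (a) covers the norm-constrained hypothesis set of [1] whenever that set contains $W^*$.

## 5 Further Analysis

### 5.1 Why Do Traps Appear?

When one logit drops quickly, the softmax first shares the freed mass among the other labels in proportion to their degrees. Slower changes of the other logits take effect only later on the ray. If the loss prefers a different sharing, it decreases as the parameters move farther from the truth. Label weights prefer to give the freed mass to the cheapest label, and the MLL hinge prefers to give it to the remaining positive labels.

### 5.2 When Do the Results Apply?

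The negative results are worst-case statements about the objective. Their datasets use large parameters or very small degrees, and we make no claim about the benchmarks in [1]. They are not hardness results either, since realizable data can be fitted by linear regression on $z(d)$. Theorem 5 does not analyze the trajectory of Adam, which [1] uses. It applies to Adam only through the statement on stationary points. The positive results assume realizability and no weight decay.

## 6 Conclusion

The guarantees of *RWLM-LDL* cannot be strengthened to say that its local minima, or its small-step subgradient iterates, classify noise-free data well. For regular losses, the boundary is exactly ray monotonicity. Instance weights, one-sided label weights and a clipped margin respect it, and two-sided label weights do not.

Two questions remain open:

1) For which weights and $\lambda_2$ is the SLL loss trap-free when $0<(m-2)(1-2\rho)\le1$?
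2) How does Theorem 6 degrade when the label distributions are noisy?

## Supplementary Material

### A Three Lemmas

Along a ray $g(t)=\mathrm{SF}(z(d)+tv)$, we have $g_j'=g_j(v_j-\bar v)$, where $\bar v=\sum_ig_iv_i$.

**Lemma 1.** *Let $\chi(t)$ be $g_j(t)$, or $g_j(t)-g_l(t)$ where $d_j>d_l$. If $t>0$ and $0\le\chi(t)\le\chi(0)$, then $\chi'(t)\le0$. Consequently, $\min\{[\chi(t)]_+,c\}$ is nonincreasing on $[0,\infty)$ for $0<c\le\chi(0)$.*

*Proof.* Write $z$ for the logits, which are affine in $t$. The set $\{\chi>0\}$ is an interval containing $0$. On it, $\log\chi$ is concave, because

$$\log g_j=z_j-\log\sum_ie^{z_i},\qquad\log(g_j-g_l)=\log g_j+\log(1-e^{z_l-z_j}).$$

This proves the first claim when $\chi(t)>0$. If $\chi(t)=0$, then $z_j-z_l$, and hence $\chi$, changes sign from positive to negative at $t$. Finally, the clipped function is locally Lipschitz with a nonpositive derivative almost everywhere. ∎

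For a nonempty set $A$ of labels, let $\mathrm{SF}_A(z)$ be the softmax of the coordinates in $A$, padded with zeros. Let $d|_A=\mathrm{SF}_A(z(d))$, which is $d$ conditioned on $A$.

**Lemma 2.** *Let $\ell$ be ray-monotone, and let $\ell(d,\cdot)$ extend continuously to $\Delta$. Then $t\mapsto\ell(d,\mathrm{SF}_A(z(d)+tv))$ is nondecreasing on $[0,\infty)$ for all $v\in\mathbb R^m$. In particular, $d|_A$ minimizes $\ell(d,\cdot)$ among the distributions supported in $A$.*

*Proof.* For $0<t<t'$, apply ray monotonicity to the centered version of $v-R\mathbf 1_{A^c}$ and let $R\to\infty$. Continuity covers $t=0$. Every distribution with support $A$ lies on such a path, and continuity covers smaller supports. ∎

**Lemma 3.** *Let $\ell(d,g)$ be a sum of continuous functions of the individual $g_j$, each strictly decreasing on $[0,d_j]$ and strictly increasing on $[d_j,1]$. Every minimizer on the facet $\{g_l=0\}$ satisfies $d_j\le g_j\le d_j+d_l$ for $j\ne l$.*

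*Proof.* On the facet, some label $i$ has $g_i>d_i$. If $g_j<d_j$ for some $j\ne l$, moving a little mass from $i$ to $j$ lowers the loss. Hence the differences $g_j-d_j$, $j\neq l$, are nonnegative, and they sum to $d_l$. ∎

### B Proof of Theorem 1

If $\ell$ is ray-monotone, $F_0$ is nonincreasing along the segment from any $W^\circ$ to $W^*$. A trap cannot contain $W^*$, so the segment would cross its boundary, which is a contradiction.

For the converse, we build a barrier along one line and then confine the parameters to that line.

**Step 1: a barrier on a line.** There are $d\in\mathcal D$, $\xi\in H$ and $0<\tau<1$ such that $h(t)=\ell(d,\mathrm{SF}(z(d)+t\xi))$ satisfies $h(\tau)>h(1)$. Put

$$\Phi(t)=h(t)+h(t\tau/T).$$

Since $h(0)=0$, a large $T>1$ gives $\Phi(1)<h(\tau)\le\min\{\Phi(\tau),\Phi(T)\}$. Let $t^\circ\in(\tau,T)$ minimize $\Phi$ on $[\tau,T]$.

**Step 2: a barrier on each facet.** Let $\bar e_l=e_l-\frac1m\mathbf 1$, and let $P_l$ be the orthogonal projection of $H$ onto the complement of $\bar e_l$. Take $d^l$ as in the definition of regularity, and let $\mu_l$ be the minimum of $\ell(d^l,\cdot)$ on the facet $\{g_l=0\}$. Put

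$$\ell_l(z)=\ell\big(d^l,\mathrm{SF}_{[m]\setminus\{l\}}(z)\big).$$

This function depends only on $P_lz$. By regularity, there is $\zeta_l\in H$ with $\ell_l(z(d^l)+t^\circ\zeta_l)=\mu_l$.

As $\|P_lz\|\to\infty$, the prediction approaches the relative boundary of the facet, where the minimum of the loss exceeds $\mu_l$. We can therefore fix $\gamma>0$ and $C>\max_l\|P_l(z(d^l)+t^\circ\zeta_l)\|$ such that

$$\ell_l(z)\ge\mu_l+\gamma\ \text{ whenever }\|P_lz\|=C,\qquad\min\{\Phi(\tau),\Phi(T)\}\ge\Phi(t^\circ)+\gamma.\tag{3}$$

**Step 3: the data.** Let $\mathcal I=[m]\cup\{a,b,c\}$ and $d^a=d^b=d$. For a large $R$, set

$$\xi_l=\zeta_l-R\bar e_l,\qquad\xi_a=\xi,\qquad\xi_b=\tau\xi/T,\qquad\xi_c=R\bar e_j .$$

The feature space is $\mathbb R^{\mathcal I}\oplus H$, of dimension $2m+2$. For each $i\in\mathcal I$, include an *anchor* $(e_i,0)$ and a *probe* $(e_i,\xi_i)$, both labeled $d^i$. Each anchor appears $M$ times, probe $c$ appears $N$ times, and the other probes appear once.

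Write $W=((u_i)_{i\in\mathcal I},V)$, where $u_i\in H$ and $V:H\to H$ is linear. The logits are $u_i$ on anchor $i$ and $u_i+V\xi_i$ on probe $i$. The data are realized by $u_i=z(d^i)$ and $V=0$.

Choose $\delta>0$ so that replacing $z(d)$ in the two terms of $\Phi$ by any $u_a,u_b$ within distance $\delta$ changes $\Phi$ by at most $\gamma/4$ on $[\tau,T]$. Choose $M$ so that

$$M\,\ell(d^i,\mathrm{SF}(u))\ge\Phi(t^\circ)+\gamma\quad\text{for all }i\text{ and all }u\in H\text{ with }\|u-z(d^i)\|=\delta.\tag{4}$$

Choose $N$ so that probe $c$ makes up a fraction at least $1-\varepsilon$ of the data. None of these choices depends on $R$.

**Step 4: confinement.** Put $t=\operatorname{tr}V/(m-1)$, and define $K$ by

$$\|u_i-z(d^i)\|\le\delta\ \ (i\in\mathcal I),\qquad\|P_l(u_l+V\xi_l)\|\le C\ \ (l\in[m]),\qquad\tau\le t\le T .$$

The point $W^\circ=((z(d^i))_i,\,t^\circ I)$ satisfies all these constraints strictly.

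The seminorm $\sum_l\|P_lV\bar e_l\|$ vanishes only if every $\bar e_l$ is an eigenvector of $V$. Up to scaling, the only linear relation among these vectors is $\sum_l\bar e_l=0$. So the eigenvalues then agree, and $V$ is a multiple of $I$. It follows that $\|V-tI\|\le C_1\sum_l\|P_lV\bar e_l\|$, with $C_1$ depending only on $m$.

On $K$, we have

$$R\,\|P_lV\bar e_l\|\le C+\|u_l\|+\|V\|\,\|\zeta_l\|.$$

Hence $\|V-tI\|\le C_2(1+\|V-tI\|)/R$, with $C_2$ independent of $R$. For large $R$, the set $K$ is therefore compact, and $V=tI+O(1/R)$ uniformly on it.

**Step 5: comparison.** The following hold uniformly on $K$ as $R\to\infty$.

- Probe $l$ has logits $-Rt\bar e_l+O(1)$. Its $l$th predicted degree tends to zero, so its loss is $\ell_l(u_l+V\xi_l)+o(1)$.
- Probe $c$ has logits $Rt\bar e_j+O(1)$, so its prediction tends to $e_j$.
- Probes $a$ and $b$ have total loss at least $\Phi(t)-\gamma/4-o(1)$.

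Thus, for $W\in K$,

$$F_0(W)\ge M\sum_i\ell(d^i,\mathrm{SF}(u_i))+\Phi(t)+\sum_l\ell_l(u_l+V\xi_l)+N\ell(d^c,e_j)-\frac\gamma4-o(1),$$

whereas

$$F_0(W^\circ)=\Phi(t^\circ)+\sum_l\mu_l+N\ell(d^c,e_j)+o(1).$$

On $K$, we have $\Phi(t)\ge\Phi(t^\circ)$ and $\ell_l\ge\mu_l$. On $\partial K$, some constraint is tight, so (3) or (4) gives $F_0(W)\ge F_0(W^\circ)+\gamma/2$ for large $R$.

For large $R$, every $W\in K$ also ranks $j$ first on probe $c$ and predicts a vector other than $d^c$ there. Hence $\min_KF_0>0$, and $K$ is a trap.

Finally, replicating the whole set multiplies $F_0$, while the penalty stays bounded on $K\cup\{W^*\}$. Enough copies make $K$ a trap of $F_{\lambda_1}$. ∎

### C Proofs of Theorem 2 and Corollary 1

The loss is regular by Lemma 3. By Theorem 1, it suffices to characterize ray monotonicity.

*Necessity.* Fix $r>1$ and $a,a'>0$ with $a+a'<1/r$. Since $m\ge4$, there is $d\in\Delta^\circ$ with $d_1=a$, $d_2=a'$ and $d_3=1/r-a-a'$. For $A=\{1,2,3\}$, we have $d|_A=rd$ on $A$. By Lemma 2, moving mass between labels 1 and 2 cannot lower the loss. Therefore

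$$\partial_2\phi(a,ra)=\partial_2\phi(a',ra').$$

Any two values of $a<1/r$ can be compared through a small $a'$, so this derivative depends only on $r$. It is the derivative in $r$ of $\phi(a,ra)/a$, which vanishes at $r=1$. Hence $\phi(a,ra)=af(r)$ for a continuous $f$, and continuity covers $ra=1$.

Now take $a=a'$ and move mass $as$, where $0\le s\le r-1$. Lemma 2 gives $f(r+s)+f(r-s)\ge2f(r)$, so $f$ is convex.

*Sufficiency.* Extend $f$ by zero on $(0,1]$. It remains convex, since $f\ge0=f(1)$. Then

$$\ell(d,g)=\sum_j\phi(d_j,\min\{g_j,d_j\})+\sum_jd_jf(g_j/d_j).$$

The first sum is nondecreasing along rays by Lemma 1. The right derivative of the second is

$$\sum_js_jg_j(v_j-\bar v)=\sum_{i<j}g_ig_j(s_i-s_j)(v_i-v_j),$$

where $s_j$ is a one-sided derivative of $f$ at $g_j/d_j$. For $t>0$, $v_i<v_j$ implies $g_i/d_i<g_j/d_j$, and hence $s_i\le s_j$. The derivative is therefore nonnegative. ∎

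*Proof of Corollary 1.* (a) If the loss is trap-free, symmetry extends the formula of Theorem 2 to $b<a$, with $f(r)=rf(1/r)$ for $r<1$. Both pieces are convex, nonnegative and zero at $1$, so their union is convex. The converse is immediate from Theorem 2.

(b) The Kullback–Leibler divergence is convex in the logits and minimal at $z(d)$. The intersection loss is $\sum_j[d_j-g_j]_+$, to which Lemma 1 applies. For the cosine, put $\Lambda(t)=\log\sum_jd_j^2e^{tv_j}$, which is convex. The logarithm of the cosine is $\Lambda(t)-\Lambda(2t)/2-\Lambda(0)/2$, with derivative $\Lambda'(t)-\Lambda'(2t)\le0$.

Canberra and squared Clark satisfy the hypotheses of Theorem 2. For both, $\phi(a,ra)$ is positive and independent of $a$, so they fail its condition. Taking a square root affects neither regularity nor ray monotonicity.

Chebyshev is regular: if $d_l$ is the strictly smallest degree, the minimum on the facet is $d_l$, and any further zero coordinate costs more. Now take $d_1>1/2$, $d_{m-1}=d_m=s$ and $A=[m-2]$. The loss of $d|_A$ is at least $2sd_1/(1-2s)>s$. Giving the freed mass equally to labels 1 and 2 costs only $s$. By Lemma 2 and Theorem 1, Chebyshev is not trap-free. ∎

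### D Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Lemma 3 gives regularity. With equal weights $\omega(d)$, the loss is $2\omega(d)\sum_j[d_j-g_j]_+$, which is ray-monotone by Lemma 1.

Suppose that $\omega_i(d)<\omega_j(d)$. Take $l\notin\{i,j\}$ and $A=[m]\setminus\{l\}$. At $d|_A$, both $i$ and $j$ are over-predicted, so moving a little mass from $j$ to $i$ lowers the loss. Lemma 2 and Theorem 1 complete the proof. ∎

*Proof of Theorem 4.* For each $l$, choose $d\in\mathcal D_{k,\rho}$ with $l\notin Y(d)$ and with gap larger than $\rho+d_l$. This is possible because $\rho<1/k$. By Lemma 3, the hinge terms vanish at every facet minimizer of the $L_1$ part. The whole loss therefore has the same facet minimizers, and it is regular.

Assume that the loss is ray-monotone. Let $d\in\mathcal D_{k,\rho}$, $l\notin Y(d)$ and $A=[m]\setminus\{l\}$. The hinge terms vanish near $d|_A$, so the argument for Theorem 3 shows that the weights are equal on $A$. There are at least two choices of $l$, and the corresponding sets overlap. Hence all weights are equal at $d$. We now derive a contradiction in cases (a) and (b).

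(a) Let $A=[m]\setminus\{j\}$ with $j\in Y(d)$. At $d|_A$, move a small mass $s$ from a label outside $Y(d)$ to a label in $Y(d)\setminus\{j\}$. The $L_1$ part does not change, because both labels are over-predicted. The only active hinge terms are $1+g_l/\rho$ for $l\notin Y(d)$. The loss falls by $\lambda_2s/\rho$, contradicting Lemma 2.

(b) The hypothesis says that $a-(1-a)/(m-2)>\rho$ at $a=1/2$. Fix $a<1/2$ for which this still holds. For small $\eta>0$, let $d_1=a$ and $d_3=\eta$, and let the other $m-2$ labels share the remaining mass equally. Then $d\in\mathcal D_{1,\rho}$ and $Y(d)=\{1\}$.

Fix $s>0$ with $s<1/2-a$ and $2s<1/2-\rho$. Let $A=\{1,2,3\}$ and

$$g=[\tfrac12-s,\ \tfrac12,\ s,\ 0,\dots,0]^\top .$$

For $\eta<s$, all labels in $A$ are over-predicted, so the $L_1$ part is constant near $g$ on this face. Only the hinge term for the pair $(1,2)$ is active.

With $v_j=\log(g_j/d_j)$ on $A$, the path of Lemma 2 reaches $g$ at $t=1$. The derivative of the loss there is

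$$\frac{\lambda_2}\rho\Big(g_2v_2-g_1v_1-s\sum_{j\le3}g_jv_j\Big).$$

As $\eta\to0$, $v_1$ and $v_2$ stay bounded and $v_3\to\infty$. The derivative becomes negative, contradicting Lemma 2.

(c) Necessity was shown above. For sufficiency, it remains to show that the sum of the hinge terms is ray-monotone. Let $Y(d)=\{y\}$, so that $d_y>\rho$. By Lemma 1, $\{t\ge0:g_y\ge\rho\}$ is an interval starting at $0$.

On this interval, $g_l\le1-\rho\le g_y$ for $l\neq y$. Each hinge term equals $1-\min\{[g_y-g_l]_+,\rho\}/\rho$, which is nondecreasing by Lemma 1. Beyond the interval, all terms are active and their sum is $m-1+(1-mg_y)/\rho$. This is nondecreasing by Lemma 1 as well.

Theorem 1 now gives all three claims. ∎

### E Proof of Theorem 5

**Step 1: a group of targets whose best common prediction is positive.** Fix $\bar p\in\Delta$ with

$$\bar p_1>\bar p_2\ge\dots\ge\bar p_{m-1}>\bar p_m=0,\qquad\bar p_k-\bar p_{k+1}>\rho .$$

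For small $\delta>0$, put $p=(1-\delta)\bar p+\delta e_m$, and put $b^j=p+\delta(e_j-e_m)$ for $j<m$. These vectors have top set $[k]$ and gap larger than $\rho$, and $p_1$ is the unique largest entry of $p$. Formula (1) extends to $b^j$, with $\omega_m(b^j)=0$.

The $L_1$ part of $f(g)=\sum_{j<m}\ell(b^j,g)$ is

$$\sum_{i<m}\Big(\omega_i(b^i)\,|g_i-p_i-\delta|+\sum_{j<m,\,j\ne i}\omega_i(b^j)\,|g_i-p_i|\Big).$$

As $\delta\to0$, each $\omega_i(b^j)$ with $i<m$ tends to $\bar p_iE(\bar p)>0$. The inner sum has $m-2\ge2$ terms, so for small $\delta$ its total weight exceeds $\omega_i(b^i)$. The $i$th summand is then uniquely minimized at $g_i=p_i$. The hinge terms vanish at $p$. Hence $p$ is the unique minimizer of $f$ on $\Delta$. Fix such a $\delta$.

For each label $l$, permute the labels so that $m$ goes to $l$. Send $1$ to $1$ if $l\ne1$, and to $2$ if $l=1$. This gives vectors $p^l$ and $b^{l,j}=p^l+\delta(e_j-e_l)$ for $j\ne l$. The function $f_l=\sum_{j\neq l}\ell(b^{l,j},\cdot)$ has the unique minimizer $p^l$.

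Let $W^\circ$ have the columns $z(p^l)$. The first coordinate of $W^\circ\mathbf 1$ is strictly the largest. Indeed, each label $i$ receives the degree $\delta$ in $p^i$. In the other $m-1$ vectors, label 1 always receives $p_1$, and any other label does so at most once.

**Step 2: the data.** Fix $d^c\in\mathcal D_{k,\rho}$ with $1\notin Y(d^c)$. Fix $B$ so large that the first coordinate of $W(B\mathbf 1-\log d^c)$ is strictly the largest at $W=W^\circ$. The same then holds on a neighborhood $\mathcal U$ of $W^\circ$.

For large $R$, define

$$d^{l,j}=b^{l,j}+e^{-R}(e_l-e_j),\qquad x^{l,j}=-\frac{\log d^{l,j}}R=e_l+O(1/R),\qquad x^c=\frac{B\mathbf 1-\log d^c}R .$$

Include $M$ copies of each $(x^{l,j},d^{l,j})$ and $MN$ copies of $(x^c,d^c)$, where $N/(N+m(m-1))\ge1-\varepsilon$. All label distributions lie in $\mathcal D_{k,\rho}$. The data are realized by $W^*=-R(I-\frac1m\mathbf 1\mathbf 1^\top)$. Every $W\in\mathcal U$ misclassifies $x^c$, whatever $R$ is.

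**Step 3: a potential.** For $W$ with columns $u_l\in H$, define

$$\Psi(W)=\sum_l\psi_l(u_l),\qquad\psi_l(u)=\sum_ip^l_ie^{-u_i},\qquad Z(u)=\sum_ie^{u_i}.$$

On $H$, the function $\psi_l$ is strictly convex and coercive. Its gradient at $z(p^l)$ is a multiple of $\mathbf 1$. So $W^\circ$ is the unique minimizer of $\Psi$.

Choose $\Psi(W^\circ)<c_1<c_2<c_3$ such that $\{\Psi\le c_2\}\subset\mathcal U$ and $\{\|W\|_{\mathrm F}\le r\}\subset\{\Psi\le c_3\}$. The shell $Q=\{c_1\le\Psi\le c_3\}$ is compact and omits $W^\circ$. By Step 1,

$$\kappa=\min_{W\in Q}\sum_l\frac{f_l(\mathrm{SF}(u_l))-f_l(p^l)}{Z(u_l)}>0 .$$

None of these choices depends on $R$ or $M$.

Consider an example $(x,d)$ at a point $W'$, and write $z=W'x$ and $g=\mathrm{SF}(z)$. Its subgradient is $Gx^\top$, where $G_i=g_i(s_i-\langle s,g\rangle)$ and $s$ is a subgradient of the convex function $\ell(d,\cdot)$ at $g$. We have $G\in H$ and $\|s\|_\infty\le\log m+\lambda_2m/\rho$. Since $e^{-z_i}g_i=1/Z(z)$, convexity gives

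$$\langle\nabla\psi_l(z),G\rangle=\frac{\langle s,g-p^l\rangle}{Z(z)}\ge\frac{\ell(d,g)-\ell(d,p^l)}{Z(z)}.\tag{5}$$

Let $W\in Q$ and $\|W'-W\|_{\mathrm F}\le\theta$, and take the example $(x^{l,j},d^{l,j})$. As $R\to\infty$ and $\theta\to0$, we have $x\to e_l$, $z\to u_l$ and $\ell(d^{l,j},\cdot)\to\ell(b^{l,j},\cdot)$, all uniformly. By (5),

$$\langle\nabla\Psi(W),Gx^\top\rangle\ge\frac{\ell(b^{l,j},\mathrm{SF}(u_l))-\ell(b^{l,j},p^l)}{Z(u_l)}-o(1).$$

Let $D$ be the sum of all update directions in an epoch, each evaluated within distance $\theta$ of $W$. The examples $x^{l,j}$ contribute at least $M(\kappa-o(1))$ to $\langle\nabla\Psi(W),D\rangle$. The copies of $x^c$ contribute $O(MN/R)$. The contribution of the penalty is bounded independently of $M$. Fix $R$ large and $\theta$ small, and then $M$ large. We obtain

$$\langle\nabla\Psi(W),D\rangle\ge M\kappa/2\qquad\text{for all }W\in Q.\tag{6}$$

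In particular, $Q$ contains no stationary point, so every stationary point of norm at most $r$ lies in $\mathcal U$.

Enlarge $M$ so that $M\rho\,\omega_{\min}>\lambda_1\|W^*\|_{\mathrm F}^2/2$, where $\omega_{\min}>0$ is the smallest weight in the data. A misclassified example has loss at least $\rho\,\omega_{\min}$ and appears at least $M$ times. Any $W$ that misclassifies an example therefore has a larger objective than $W^*$. This proves (a).

**Step 4: small steps.** The data are now fixed. For small $\alpha$, an epoch that starts in $\{\Psi\le c_3\}$ stays within distance $O(\alpha)\le\theta$ of its start. During it, $\Psi$ changes by at most $C\alpha$ for a constant $C$. If it starts in $Q$, then (6) and Taylor's theorem show that it lowers $\Psi$ by at least

$$\alpha M\kappa/2-O(\alpha^2)\ge\alpha M\kappa/4 .$$

Take $\alpha_0$ so small that these statements hold and $c_1+2C\alpha_0\le c_2$. After finitely many epochs, one starts with $\Psi<c_1$. By induction, every later epoch starts with $\Psi\le c_1+C\alpha$. All later iterates thus satisfy $\Psi\le c_2$ and lie in $\mathcal U$. This proves (b). ∎

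### F Proof of Theorem 6

(a) Every term of (2) is nondecreasing along rays by Lemma 1. If $v\in H$ is nonzero, a label $j$ with the smallest $v_j$ has $g_j'<0$ for all $t$, so its term is strictly increasing. Hence, whenever $F_0(W)>0$, the objective strictly decreases along the segment from $W$ to $W^*$. This excludes traps, and also non-global local minima on any convex set containing $W^*$.

(b) We may assume that the instances span $\mathbb R^q$, since the orthogonal part of $W$ neither moves nor affects the predictions. Let $D$ be a full-batch subgradient at $W$. Then $\langle D,W-W^*\rangle$ is the sum of the derivatives at $t=1$ of the active terms of (2), along the rays with $v=(W-W^*)x_i$. At a kink, the derivative is multiplied by a factor in $[0,1]$. All these contributions are nonnegative by Lemma 1.

For an example with $v\ne0$, a label with the smallest $v_j$ contributes at least

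$$\big(\min_l\omega_lg_l\big)\big(\bar v-\min_lv_l\big)>0 .$$

This bound is continuous in $W$, and some example has $v\neq0$ whenever $W\ne W^*$. With $\Psi(W)=\|W-W^*\|_{\mathrm F}^2$, the quantity $\langle\nabla\Psi,D\rangle$ is therefore bounded below by a positive constant on every shell $\{c_1\le\Psi\le c_3\}$ with $c_1>0$.

Choose $0<c_1<c_2<c_3$ so that $\Psi(W_0)\le c_3$ and every $W$ with $\Psi(W)\le c_2$ classifies all examples correctly. The argument of Step 4 in Section E shows that, for small $\alpha$, all but finitely many iterates satisfy $\Psi\le c_2$. ∎
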